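# Margin Exhaustion for Support Vector Machines with Optimal Numbers of Labels and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin-based active learning for Support Vector Machines (SVMs) stops naturally when no example is left inside the margin. For the Maximum Model Change (MMC) strategy, Cai et al. bound the labels needed to reach this state by $O(\kappa^2)$, where $1/\kappa$ is the normalized margin. Their proof replaces SVM training with a perceptron update. In this paper, we determine what any selection strategy can achieve when the hard-margin SVM, without bias, is retrained on a separable pool in $\mathbb R^d$. For all $d$ and $\kappa$ above absolute constants, the optimal worst-case number of labels is
$$\Theta\left(\frac{d^2}{\ln d}\,\ln\Big(1+\frac{\kappa^2\ln d}{d}\Big)\right),$$
although $d$ support vectors always suffice in hindsight. Batches of $b\le d$ labels reduce the number of rounds by a factor $\Theta(b)$. For $b\ge d$ and $\kappa\ge d^{24}$, the optimal number of rounds is $\Theta(1+d\ln\kappa/\ln b)$. The lower bounds hold for randomized learners and use exponentially large pools. We also prove an $\Omega(d^2)$ label bound on pools of polynomial size, which survives an inverse polynomial stopping tolerance.

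**Keywords:** Active Learning, Margin Exhaustion, Lower Bounds, SVMs.

## 1 Introduction

In pool-based active learning, a learner sees many unlabeled examples and pays for the labels it requests. SVMs appear well suited to this setting, because an SVM in $\mathbb R^d$ is determined by at most $d$ support vectors. A common procedure is to label examples inside the current margin, retrain, and stop when the margin is empty [2,3]. This stopping rule is called *margin exhaustion* [5].

Cai et al. [1] proposed Maximum Model Change (MMC), which labels the example of largest norm inside the margin. They proved a convergence theorem and argued that it also covers the *simple margin* strategy [4]. For data in the unit ball with margin $1/\kappa$, unit margin parameter and zero initial model, the theorem gives $O(\kappa^2)$ label requests. However, the proof follows a perceptron iterate, while the algorithm used in their experiments retrains the SVM after each batch. This leaves open what convergence bound is possible for the SVM itself, and how close a better strategy could come to the $d$ labels that suffice in hindsight.

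In this paper, we answer both questions up to constant factors for the hard-margin SVM without bias on separable pools. Let
$$\Phi(d,\kappa)=\frac{d}{\ln d}\,\ln\Big(1+\frac{\kappa^2\ln d}{d}\Big). \tag{1}$$
Our contributions, for $d$ and $\kappa$ above absolute constants, are the following.

- We show that the optimal worst-case number of labels is $\Theta(d\,\Phi)$. This is $\Theta(d\kappa^2)$ when $\kappa^2\le d/\ln d$, a factor $d$ above the perceptron bound. It is $\Theta(d^2\ln\kappa/\ln d)$ when $\kappa\ge d$.
- We determine the optimal number of rounds for all batch sizes up to $d$, and for all batch sizes when $\kappa\ge d^{24}$. In the latter range, enlarging the batch beyond $d$ helps only logarithmically.
- We show that $\Omega(d^2)$ labels can be necessary even when the pool size, the inverse margin and the inverse stopping tolerance are all polynomial in $d$.

The main step is a construction that forces an SVM to keep a nonempty margin until a prescribed search problem has been solved.

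Section 2 reviews related work. Section 3 presents the setting and an optimal strategy. Section 4 states the main theorem and proves the lower bounds. Section 5 returns to MMC and simple margin, and Section 6 concludes.

## 2 Related Work

We first review convergence results for SVM active learning, and then the general techniques that we use.

### 2.1 Active Learning for SVMs

1. **Margin exhaustion.** Querying near the decision boundary was proposed in [2,3,4]. The exhaustion rule has been observed to stop late in experiments [2,5]. The bound of [1] is a perceptron argument in the style of Novikoff [16].
2. **Coresets.** Har-Peled, Roth and Zimak [6] analyzed large-margin active learning through coresets. The version in [7] obtains a $1-\varepsilon$ fraction of the optimal margin with $O(\kappa^2/\varepsilon^2)$ label and counterexample queries. It gives no bound at $\varepsilon=0$.
3. **Recovering all labels.** This stronger goal can require labeling essentially the whole pool [8], even with constant margin in high dimension [9]. Lower bounds exponential in the dimension appear in [10]. Such bounds do not apply to exhaustion, because an SVM with an empty margin may misclassify unlabeled examples.

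We are not aware of an earlier lower bound for exhaustion, valid for all strategies, that exceeds the number $d$ of support vectors.

### 2.2 Queries and Certificates

1. **Halving with certificates.** Moshkov [11] and Hegedüs [12] learn a finite class by querying a specifying set for the majority vote, and they save a logarithmic factor over plain halving. Our upper bound adapts their method, with support vectors in place of specifying sets. It also uses a pair-splitting potential, as in [13], and a Gaussian calculation from PAC-Bayes margin analysis [14].
2. **Certificates versus search.** An AND of $k$ ORs of $m$ bits has certificates of size $\max\{k,m\}$ but needs $km$ queries; see [15]. Our lower bounds rest on search problems of this kind. The new part is to embed them in an SVM problem of dimension $O(m)$, with the right margin, so that no other labeled set empties the margin.

## 3 Margin Exhaustion for SVMs

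In this section, we define the problem, present our strategy, and bound its number of phases.

### 3.1 Training SVMs on a Labeled Subset

A *$(d,\kappa)$-instance* is a finite pool $\mathcal U$ in the unit ball of $\mathbb R^d$, with hidden labels $y(x)\in\{1,-1\}$, such that some $w^*$ with $\|w^*\|\le\kappa$ satisfies $y(x)\,w^{*\mathrm T}x\ge1$ on $\mathcal U$. For a labeled subset $S$, the SVM is
$$w_S=\arg\min\{\|w\| : y(x)\,w^{\mathrm T}x\ge1\text{ for all }x\in S\}. \tag{2}$$
As in [1], there is no bias term. We call $S$ *exhausting* if $|w_S^{\mathrm T}x|\ge1$ for all $x\in\mathcal U$.

The learner sees $\mathcal U$, starts with no labels, and requests at most $b$ labels per round. Let $\mathcal R_b(d,\kappa)$ be the least number of rounds within which some randomized learner, on every $(d,\kappa)$-instance, stops with an exhausting labeled set with probability at least $1/2$. Thus $\mathcal R_1$ is the label complexity.

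We use the following standard facts.

- By the KKT conditions, $w_S$ is the unique feasible vector that is a nonnegative combination of the vectors $y(x)x$, $x\in S$, whose constraints are tight. By Carathéodory's theorem, at most $d$ examples of $S$ already give the same SVM.
- If the constraints of a proposed labeling are infeasible, then at most $d+1$ of them are already infeasible, by Helly's theorem.
- Rescaling the pool or padding it with zero coordinates does not change the values $w_S^{\mathrm T}x$. A pool of radius $R$ whose labeling is realized by a vector of norm $W$ therefore gives an instance with $\kappa=RW$.

The KKT multipliers sum to $\|w_S\|^2\le\kappa^2$. Hence the soft-margin SVM with penalty $C\ge\kappa^2$ coincides with (2), and our results cover it too.

### 3.2 The Split and Certify Strategy

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Let
$$V(S)=\{w : y(x)\,w^{\mathrm T}x>0\text{ for all }x\in S\}$$
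be the version space. It is an open cone containing $w^*$, so it has positive measure. Assume $d\ge2$ and put $s=d+b$.

**Algorithm 1.** Split and Certify

Start with $S=\emptyset$ and repeat the following phase. All requested labels are added to $S$.

1. Set $V=V(S)$ and $A=\emptyset$. The sign patterns on $A$ divide $V$ into cells. While some $x\in\mathcal U$ splits some cell into two parts, each of measure at least $\mu(V)/\sqrt s$, add $x$ to $A$.
2. Request the labels of $A$. Let $\sigma$ be the labeling of $\mathcal U$ given by the $\mu$-majority vote over the new version space.
3. If $\sigma$ is feasible, let $A'$ be at most $d$ examples that determine its SVM. Otherwise, let $A'$ be at most $d+1$ examples on which $\sigma$ is infeasible.
4. Request the labels of $A'$. Stop if they all agree with $\sigma$.

We count only label requests and make no claim about running time.

### 3.3 Number of Phases

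**Lemma 1.** *Each phase takes at most $2\lceil s/b\rceil$ rounds. Algorithm 1 stops with an exhausting set after $O(1+\Phi_s)$ phases, where*
$$\Phi_s=\frac{d}{\ln s}\ln\Big(1+\frac{\kappa^2\ln s}{d}\Big).$$

*Proof.* Consider the sum of the squared measures of the cells, divided by $\mu(V)^2$. It starts at 1, and each addition to $A$ lowers it by at least $2/s$. Hence $|A|\le s$. Also $|A'|\le s$, which gives the first claim.

The labeling $\sigma$ agrees with all labels known when it is formed. If the algorithm stops, then $\sigma$ is feasible, and $S$ is a subset of the $\sigma$-labeled pool that contains $A'$. So $w_S$ is the SVM of the whole $\sigma$-labeled pool, and $S$ is exhausting.

If the algorithm does not stop, some example has received its minority label. By the exit condition of Step 1, the version space then has measure less than $\mu(V)/\sqrt s$. After $t\ge1$ such phases,
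$$|S|\le2st,\qquad \mu(V(S))\le s^{-t/2}. \tag{3}$$

Next we bound $\mu(V(S))$ from below. Let $\nu=\mathcal N(w^*,a^2I)$ with $a^{-2}=2\ln(4st)$. A Gaussian tail bound and a union bound give $\nu(V(S))\ge1/2$. Let $\mu'=\mathcal N(0,(a^2+\|w^*\|^2/d)I)$. Since $V(S)$ is a cone, $\mu'(V(S))=\mu(V(S))$. The data processing inequality gives
$$\frac12\ln\frac1{\mu(V(S))}-\ln2\le \mathrm{KL}(\nu\,\|\,\mu')=\frac d2\ln\Big(1+\frac{\|w^*\|^2}{da^2}\Big).$$
Combining this with (3) and $s\ge3$, we get
$$t\le\frac{2d}{\ln s}\ln\Big(1+\frac{2\kappa^2\ln(4st)}{d}\Big)+3.$$

If $t\le s^2$, then $\ln(4st)\le5\ln s$, so $t\le20\Phi_s+3$. If $t>s^2$, we use $2\ln(4st)\le(6+2\ln t)\ln s$ and $d\le\sqrt t$ to obtain
$$t\le2\Phi_s+2\sqrt t\,\ln(6+2\ln t)+3.$$
In both cases $t=O(1+\Phi_s)$. □

## 4 Theoretical Analysis

We now show that Algorithm 1 is optimal.

**Theorem 1. (Labels and rounds)** *There are absolute constants $d_0,\kappa_0$ such that the following hold for $d\ge d_0$ and $\kappa\ge\kappa_0$.*

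*(a) If $1\le b\le d$, then $\mathcal R_b(d,\kappa)=\Theta\big(d\,\Phi(d,\kappa)/b\big)$.*

*(b) If $b\ge d$ and $\kappa\ge d^{24}$, then $\mathcal R_b(d,\kappa)=\Theta\big(1+d\ln\kappa/\ln b\big)$.*

*The implied constants are absolute. The upper bounds are attained deterministically. The lower bounds hold even if the learner may train on any subset of its labeled examples.*

Section 4.1 gives two general lemmas. Sections 4.2 and 4.3 construct the hard pools, and Section 4.4 completes the proof.

### 4.1 Forcing the Learner to Search

Call a pool with labelings $y^\pi$, $\pi\in[m]^k$, an *$(m,k)$-hard family* if each $y^\pi$ has exactly $k$ negative examples and no exhausting labeled set is consistent with two different $\pi$.

**Lemma 2.** *Let $m\ge6$. On an $(m,k)$-hard family with $\pi$ uniform, a learner requesting $T\le km/6$ labels obtains an exhausting subset with probability less than $1/2$.*

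*Proof.* Fix the learner's randomness, and assume that it never repeats a request. Each answer sequence contains at most $k$ negative answers. So the number of sequences is at most
$$\sum_{i\le k}\binom Ti\le\Big(\frac m6\Big)^k\sum_{i\le k}\frac{k^i}{i!}\le\Big(\frac{em}6\Big)^k<\frac{m^k}2.$$
A successful sequence is consistent with only one $\pi$. □

The difficulty in building a hard family is that the learner may stop at *any* SVM with an empty margin, including an incorrect one. The next definition lets us exclude all such SVMs at once.

A *search system* consists of a finite set of *probes* in $\mathbb R^n$ and a finite set of *states*. Each state $v$ has a vector $\omega_v\in\mathbb R^n$ and two sets of probes, $N(v)$ and $C(v)$. One should think of $N(v)$ as negative examples already found, and of $C(v)$ as the candidates for the next one. Every probe has first coordinate 0, and every $\omega_v$ has first coordinate at least 2. We require three properties.

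- **(A1)** $\omega_v^{\mathrm T}x=-1$ on $N(v)$, $\omega_v^{\mathrm T}x=1$ on $C(v)$, and $|\omega_v^{\mathrm T}x|>1$ on all other probes.
- **(A2)** For each $x\in C(v)$, some state $u$ has $N(u)\subseteq N(v)\cup\{x\}$ and $\|\omega_u\|>\|\omega_v\|$.
- **(A3)** There is $c>0$, with $c|N(u)|\le1$ for all $u$, such that for all $u\ne v$,
$$(1+c|N(u)|)\frac{\omega_u^{\mathrm T}(\omega_v-\omega_u)}{\|\omega_u\|^2}+c\sum_{x\in N(u)}(\omega_v^{\mathrm T}x+1)>0. \tag{4}$$

**Lemma 3. (Forcing property)** *Suppose that a search system has probes of norm at most $X$, and that $\|\omega_v\|\le W$ and $|N(v)|+|C(v)|\le g$ for all $v$. Pad each $\omega_v$ with $g$ zeros. Then there is a pool in $\mathbb R^{n+g}$ of radius at most $X+3$, made of the probes (each extended by $g$ coordinates) and further points called guards, such that for every state $v$:*

*(i) every guard $q$ has $\omega_v^{\mathrm T}q\ge1$;*

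*(ii) if $S$ is labeled by the signs of $\omega_v$, contains $N(v)$, and is exhausting, then $S$ contains $C(v)$.*

*Proof.* Extend the probes by unit vectors of $\mathbb R^g$ in general position, so that any $g$ or fewer probes are linearly independent. This changes no inner product with any $\omega_v$. For $\delta>0$, define
$$q_u=(1+c|N(u)|+\delta|C(u)|)\frac{\omega_u}{\|\omega_u\|^2}+c\sum_{x\in N(u)}x-\delta\sum_{x\in C(u)}x. \tag{5}$$
By (A1), $\omega_u^{\mathrm T}q_u=1$. At $\delta=0$, we have $\|q_u\|\le X+2$, and $\omega_v^{\mathrm T}q_u-1$ is the left side of (4). There are finitely many states, so we can fix $\delta>0$ such that $\|q_u\|\le X+3$ and $\omega_v^{\mathrm T}q_u>1$ for all $v\neq u$.

The guards are the first basis vector $e_1$, all the $q_u$, and points that subdivide each segment $[e_1,q_u]$ into pieces of length at most $1/W$. Since $\omega_v^{\mathrm T}e_1\ge2$, claim (i) holds, with equality only for $q=q_v$.

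For (ii), write $w=w_S$. The vector $\omega_v$ is feasible for $S$, so $\|w\|\le\|\omega_v\|\le W$.

*Step 1: all guards are positive under $w$.* The vector $w$ lies in the span of $S$, and $|w^{\mathrm T}e_1|\ge1$. Probes have first coordinate 0, so $S$ contains a guard. That guard has value at least 1 under $w$. Neighboring guards differ in value by at most 1, and no value lies in $(-1,1)$. Hence all guards have value at least 1.

*Step 2: $w=\omega_v$.* Start at the state $u=v$, where $w^{\mathrm T}x\le-1$ on $N(u)$. If some $x\in C(u)$ has $w^{\mathrm T}x\le-1$, move to the state given by (A2), which has the same property. The norm increases at each move, so the process ends. At the final state $u$, exhaustion gives $w^{\mathrm T}x\ge1$ on $C(u)$. Taking the inner product of (5) with $w$, we get
$$(1+c|N(u)|+\delta|C(u)|)\frac{w^{\mathrm T}\omega_u}{\|\omega_u\|^2}\ge1+c|N(u)|+\delta|C(u)|.$$
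Thus $w^{\mathrm T}\omega_u\ge\|\omega_u\|^2$, while $\|w\|\le\|\omega_v\|\le\|\omega_u\|$. By the Cauchy–Schwarz inequality, no move was made and $w=\omega_v$.

*Step 3: every candidate is needed.* The only pool points with $|\omega_v^{\mathrm T}x|=1$ are $q_v$ and the probes in $N(v)\cup C(v)$. They are linearly independent, because these probes are independent and only $q_v$ has a nonzero first coordinate. By (5), the unique expansion of $\omega_v$ in these points has a nonzero coefficient on every member of $C(v)$. By the KKT conditions, this expansion uses only points of $S$. □

### 4.2 A Construction for Large Margins

The first system hides one negative example in each of $k$ blocks.

**Lemma 4.** *Let $G\ge5$, and let $\psi_1,\dots,\psi_m\in\mathbb R^r$ be unit vectors with pairwise inner products at most $1-3/G$. For every $k\ge1$, there is an $(m,k)$-hard family of instances in dimension $1+m+k(r+2)$ with $\kappa\le6G^2\sqrt k$.*

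*Proof.* The states are the words $v\in\{0,1,\dots,m\}^k$. Position $j$ is *empty* if $v_j=0$. Put $\psi_0=0$ and $H=2G\sqrt k$, and define
$$\omega_v=\big(H,(\alpha_j(v),\psi_{v_j})_{j\le k}\big),\qquad
\alpha_j(v)=\begin{cases}G-1,&v_j\ne0,\\1,&j\text{ is the first empty position},\\2,&\text{otherwise.}\end{cases}$$
For $j\in[k]$ and $p\in[m]$, the probe $x_{j,p}$ equals $(1,-G\psi_p)$ in block $j$ and zero elsewhere.

The value $\omega_v^{\mathrm T}x_{j,p}$ is $-1$ if $v_j=p$. It is 1 if $j$ is the first empty position, and at least 2 in all other cases. So (A1) holds with $N(v)=\{x_{j,v_j}:v_j\ne0\}$, and with $C(v)$ the $m$ probes of the first empty position, if there is one.

For $u\ne v$, let $a$ count the positions with $0\ne u_j\ne v_j$, and let $f$ count those with $u_j=0\ne v_j$. Consider the contributions of the blocks to $\omega_u^{\mathrm T}(\omega_v-\omega_u)$. A position of the first kind contributes at least $-G^2$. One of the second kind contributes at least $\min\{G-2,2G-6\}\ge3$. The remaining positions contribute at least 0, except that the first empty position of $v$ may contribute $-2$. Hence
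$$\omega_u^{\mathrm T}(\omega_v-\omega_u)\ge3f-2-aG^2. \tag{6}$$

Take $c=1/k$. If $a=0$, then $f\ge1$ and (6) is positive. This gives (4). It also gives $\|\omega_v\|>\|\omega_u\|$, so filling an empty position increases the norm, which proves (A2). If $a\ge1$, then (6) is at least $-2aG^2$, and the left side of (4) is at least
$$-4aG^2/H^2+2a/k=a/k>0.$$

Apply Lemma 3 with $X=G+1$, $W=3G\sqrt k$ and $g=m+k$. This gives the stated dimension and margin. For $\pi\in[m]^k$, label the pool by $\omega_\pi$. The negative examples are the $k$ probes $x_{j,\pi_j}$.

Let $S$ be exhausting and consistent with $\pi$. Set $v_j=\pi_j$ if $x_{j,\pi_j}\in S$, and $v_j=0$ otherwise. Then $S$ is also labeled by $\omega_v$ and contains $N(v)$. If $v$ had a first empty position $j$, Lemma 3 would give $x_{j,\pi_j}\in S$, a contradiction. So $S$ contains all $k$ negative examples, and it determines $\pi$. □

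### 4.3 A Construction for Small Margins

In Lemma 4, $k$ is smaller than the dimension. To go further, we store several symbols in one coordinate at different scales. We also arrange the probes in a tree, which makes the search sequential.

**Lemma 5.** *Let $m\ge10$, $L\ge1$ and $k=mL$. There is an $(m,k)$-hard family of instances in dimension $5m+3$ with $\kappa\le m^{24L}$. The pool contains a probe $x_u$ for each nonempty word $u$ over $[m]$ of length at most $k$. The negative examples of $y^\pi$ are exactly the probes of the nonempty prefixes of $\pi$.*

*Proof.* Put $B=4m^3$, $\eta=m/(B-1)\le1/(3m^2)$ and $\tau=2^{1/m}$. By concavity, $1-1/\tau\ge1/(2m)$.

*States and probes.* The states are the words $v$ over $[m]$ of length $|v|\le k$. We set $v_i=0$ for $i>|v|$. For $r\in[m]$, let
$$t_r(v)=\sum_{l=0}^{L-1}v_{r+lm}B^{-l-1}\in[0,1].$$
Let $\phi(v)\in[0,1]^{4m+1}$ list the constant 1 and the first four powers of each $t_r(v)$. Define
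$$\omega_v=\tau^{|v|}\,(5m,\phi(v)).$$

Fix a word $u$ of length $j\ge1$ with last symbol $p$. For an index $i=r+lm\le j$ with $r\in[m]$, put
$$\Delta_i=B^{l+1}t_r(v)-\sum_{h=0}^{l}u_{r+hm}B^{l-h}
=\sum_{h\le l}(v_{r+hm}-u_{r+hm})B^{l-h}+\sum_{h>l}v_{r+hm}B^{l-h}.$$
The last sum lies in $[0,\eta]$. Let
$$D_u(v)=\frac{1+\tau}{p^2}\Delta_j^2+4\Delta_j^2(\Delta_j+p)^2+4\sum_{\max\{0,j-m\}<i<j}\Delta_i^2.$$
This is a linear function of $\phi(v)$. Its coefficients define a probe $x_u$, with first coordinate 0, such that
$$\omega_v^{\mathrm T}x_u=\tau^{|v|-j}\,(D_u(v)-1). \tag{7}$$
Each of $\Delta_i$ and $\Delta_j+p$ is affine in one $t_r$, with absolute coefficients summing to at most $2B^L$. Hence $\|x_u\|\le65B^{4L}$. Also $\|\omega_v\|\le6m\,2^L$.

*Verification of (A1).* There are four cases.

1. If $v=u$, all the $\Delta_i$ in $D_u$ vanish, and (7) equals $-1$.
2. If $v$ is $u$ without its last symbol, then $\Delta_j=-p$ and the other $\Delta_i$ vanish. So $D_u(v)=1+\tau$, and (7) equals 1.
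3. If $v$ properly extends $u$, all the $\Delta_i$ lie in $[0,\eta]$. So $D_u(v)\le12m^2\eta^2<1/(2m)\le1-1/\tau$, and (7) is less than $-1$.
4. In every other case, (7) exceeds 1, as we now show.

Let $i_0\le j$ be the first index with $v_{i_0}\ne u_{i_0}$. Choose $h\ge0$ so that $i=i_0+hm$ lies in $(j-m,j]$. Then $|\Delta_i|\ge(1-\eta)B^h$. Since $|v|\ge i_0-1$, we have $\tau^{j-|v|}\le2^{h+1}$. It therefore suffices to prove $D_u(v)>1+2^{h+1}$.

- If $h\ge1$, then $D_u(v)\ge\Delta_i^2/m^2\ge B^h>1+2^{h+1}$.
- If $h=0$ and $i<j$, then $D_u(v)\ge4(1-\eta)^2>3$.
- If $h=0$ and $i=j$, then $v_j\ge1$, because case 2 is excluded. So $\Delta_j+p\ge1$, and again $D_u(v)\ge4(1-\eta)^2>3$.

Thus (A1) holds with $N(v)=\{x_v\}$ and $C(v)=\{x_{vp}:p\in[m]\}$. Here $N(v)=\emptyset$ for the empty word, and $C(v)=\emptyset$ when $|v|=k$.

*Verification of (A2) and (A3).* The vectors $\phi(v)$ are nonnegative and have squared norm at most $5m$. Hence, with $\rho=1-1/(5m)$,
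$$\frac{\omega_u^{\mathrm T}\omega_v}{\|\omega_u\|^2}\ge\rho\,\tau^{|v|-|u|},\qquad \tau\rho>\tau(2\rho-1)>1.$$
So this ratio exceeds 1 whenever $|v|>|u|$. That proves (A2), and it proves (4) when $u$ is the empty word.

For other $u$, with $c=1$, the left side of (4) is at least
$$2\rho\,\tau^{|v|-|u|}+\omega_v^{\mathrm T}x_u-1.$$
If $v$ properly extends $u$, then (7) and $D_u\ge0$ show that this is at least $\tau(2\rho-1)-1>0$. For all other $v\neq u$, it is positive because $\omega_v^{\mathrm T}x_u\ge1$.

*The hard family.* Lemma 3 with $g=m+1$ gives a pool in dimension $5m+3$, with
$$\kappa\le66B^{4L}\cdot6m\,2^L\le B^{6L}\le m^{24L}.$$
Label it by $\omega_\pi$ for $\pi\in[m]^k$. The negative examples are as stated.

Let $S$ be exhausting and consistent with $\pi$. Let $v$ be the longest prefix of $\pi$ whose probe is in $S$, or the empty word if there is none. Then $S$ is labeled by $\omega_v$ and contains $N(v)$, so it contains $C(v)$. This contradicts the choice of $v$ unless $v=\pi$. Hence $S$ contains $x_\pi$ with a negative label, and it determines $\pi$. □

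### 4.4 Proof of Theorem 1

*Upper bounds.* The function $\ln(1+\kappa^2z)/z$ decreases in $z$, so $\Phi_s\le\Phi$. Moreover,
$$\Phi\ge(\ln2)\min\{\kappa^2,\ d/\ln d\}. \tag{8}$$
For $b\le d$, Lemma 1 therefore gives $O(d\Phi/b)$ rounds.

For $b\ge d$, a phase takes at most four rounds. Put $z=(\ln s)/d$. If $z\le\kappa$, then $\Phi_s\le d\ln(1+\kappa^3)/\ln s$. Otherwise, $\Phi_s\le\ln(1+z^3)/z=O(1)$. This gives the upper bound in (b).

*Lower bound in (a) for $\kappa\le d^{24}$.* Put $\Lambda=\kappa^2(\ln d)/d$ and $c_1=6^{-6}e^{-8}$, and choose
$$\beta=1+\tfrac1{16}\ln(1+\Lambda),\quad G=6e^{2\beta},\quad r=1+\Big\lceil\frac{\ln d}\beta\Big\rceil,\quad m=\lfloor d/3\rfloor,\quad k=\lfloor c_1\Phi\rfloor.$$
By (8), $k\ge c_1\Phi/2$ once $d_0$ and $\kappa_0$ are large enough.

By a volume comparison, a maximal $e^{-\beta}$-separated subset of the unit ball of $\mathbb R^{r-1}$ has at least $e^{\beta(r-1)}\ge m$ points. Lifting them to a hemisphere gives unit vectors with pairwise inner products at most $1-e^{-2\beta}/2=1-3/G$. So Lemma 4 applies.

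We check its margin and dimension. Using $\sqrt{1+\Lambda}\,\ln(1+\Lambda)\le\Lambda$, we have
$$36G^4k\le\sqrt{1+\Lambda}\;\Phi\le\kappa^2.$$
Since $\kappa\le d^{24}$, we have $\beta\le5\ln d$. Hence $r+2\le21(\ln d)/\beta\le336\,d/\Phi$, and the dimension is at most $1+d/3+336c_1d\le d$. Lemma 2 now gives $b\,\mathcal R_b>km/6=\Omega(d\Phi)$.

*Lower bound in (a) for $\kappa\ge d^{24}$.* Apply Lemma 5 with $m=\lfloor(d-3)/5\rfloor$ and $L=\lfloor\ln\kappa/(24\ln m)\rfloor\ge1$. Then
$$k\ge\frac{m\ln\kappa}{48\ln m}=\Omega(\Phi),$$
and Lemma 2 again gives $b\,\mathcal R_b=\Omega(d\Phi)$.

*Lower bound in (b).* Use the same family, and fix the learner's randomness. The answers to a batch are determined by its negative probe with the longest word, or by the absence of a negative probe. So a batch has at most $b+1$ outcomes. Within $R$ rounds, the learner can therefore succeed for at most $(b+1)^R$ values of $\pi$. Success probability $1/2$ requires $(b+1)^R\ge m^k/2$, so $R=\Omega(d\ln\kappa/\ln b)$. At least one round is always needed, since $w_\emptyset=0$. □

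### 4.5 Pools of Polynomial Size

Lemma 3 uses a guard for every state, and its proof relies on exact exhaustion. Neither feature is needed for a quadratic lower bound.

**Theorem 2. (Small pools with tolerance)** *For $m\ge10$ and $d=5m+1$, there are a pool of size $d^{O(1)}$, a family of labelings of it with $\kappa=d^{O(1)}$, and a tolerance $\varepsilon=\Theta(d^{-9})$ with the following property. Any learner that, for each labeling, finds with probability at least $1/2$ a labeled set $S$ with $|w_S^{\mathrm T}x|\ge1-\varepsilon$ on the pool needs more than $m^2/6$ labels.*

*Proof.* Put $\delta=1/(6m^3)$, $\theta=\delta/(20m^3)$, $\varepsilon=\theta\delta/4$ and $H^2=11m^5/\varepsilon$.

*The pool.* Write a weight vector with positive first coordinate as $w=\lambda(H,z)$, where $z\in\mathbb R^{5m}$. We identify an affine function $f(z)=f_0+a^{\mathrm T}z$ with the point $(f_0/H,a)$. Its value under $w$ is $\lambda f(z)$.

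The vector $z$ consists of numbers $u_1,\dots,u_m$, numbers $\xi_1,\dots,\xi_m$, and the coefficients of $m$ polynomials $P_1,\dots,P_m$ of degree at most two. The probes are
$$f_{j,p}=P_j(p)+\xi_p,\qquad j,p\in[m].$$
For $j\in[m+1]$, define
$$\ell_j=j-j\sum_{i<j}(1-u_i)+\delta\sum_{p=1}^m(f_{j,p}-1),$$
where the last sum is omitted for $j=m+1$.

The guards are $e_1$, the functions $1+u_j+f_{j,p}$, and the functions $1-\theta\ell_j$. We also add as guards the points that subdivide the segments from $e_1$ to these, with spacing at most $1/(4H)$. The size and radius of the pool are polynomial in $m$.

*The labelings.* For $\pi\in[m]^m$, let exactly the probes $f_{j,\pi_j}$ be negative. To realize these labels, take $\xi=0$, all $u_j=1$, and
$$P_j(p)=3(p-\pi_j)^2-1-\xi_{\pi_j}. \tag{9}$$
Then $f_{j,\pi_j}=-1$, all other probes lie in $[1,3m^2]$, all $\ell_j\le m+1$, and $\|z\|^2\le11m^5$. So $\lambda=1/(1-\theta(m+1))$ gives a feasible vector of norm at most $4H$. In particular, $\kappa=d^{O(1)}$.

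By the counting in Lemma 2, it suffices to show that a successful $S$ contains all $m$ negative probes. Suppose that it does not, and let $J$ be the least index with $f_{J,\pi_J}\notin S$.

*A short feasible vector.* Take $\xi_{\pi_J}=-1$ and all other $\xi_p=0$. Take $u_J=0$ and $P_J\equiv1$. For $j\ne J$, take $u_j=1$ and use (9). Then $f_{J,\pi_J}=0$, the other negative probes equal $-1$, and the positive probes lie in $[1,3m^2]$. Also $u_j+f_{j,p}\ge0$ throughout, and $\|z\|^2\le11m^5$. Finally,
$$\ell_j\le j+\tfrac12\ \ (j<J),\qquad \ell_J=J-\delta,\qquad \ell_j\le\tfrac12\ \ (j>J).$$
Thus $\lambda=1/(1-\theta(J-\delta))$ gives a feasible vector for $S$, and
$$\|w_S\|\le\frac{H\sqrt{1+\varepsilon}}{1-\theta(J-\delta)}. \tag{10}$$

*The contradiction.* Probes have first coordinate 0, and neighboring guards differ in value under $w_S$ by at most $1<2(1-\varepsilon)$. As in Step 1 of Lemma 3, all guards are therefore positive under $w_S$. So we may write $w_S=\lambda(H,z)$ with $\lambda>0$. By (10),
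$$\frac{1-\varepsilon}{\lambda}\ge1-\theta(J-\delta)-2\varepsilon=1-\eta,\qquad\text{where }\eta=\theta(J-\delta/2)\le\theta m.$$
At this $z$, every probe has absolute value at least $1-\eta$, and every guard is at least $1-\eta$. The guards $1-\theta\ell_j$ then give $\ell_j\le J-\delta/2$ for all $j$.

Let $j$ be the least index for which no $f_{j,p}(z)$ is negative, or $m+1$ if there is none. The labeled negative probes force $j\ge J$. For each $i<j$, some $f_{i,p}\le-(1-\eta)$, and the guard $1+u_i+f_{i,p}$ gives $u_i\ge1-2\eta$. Hence
$$\ell_j\ge j-2m(m+1)\eta-\delta m\eta\ge J-5m^3\theta=J-\delta/4,$$
a contradiction. □

By Lemma 1, $O(d^2)$ labels suffice whenever $\kappa=d^{O(1)}$, so Theorem 2 is tight.

## 5 Linkage with MMC and Simple Margin

Theorem 1 does not contradict the convergence theorem of [1], which concerns the perceptron iterate. It shows that no selection rule carries the $O(\kappa^2)$ bound over to the retrained SVM. For the two rules discussed in [1], elementary examples show that there is no bound in terms of $d$ and $\kappa$ at all.

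**Proposition.** *With SVM retraining, there are arbitrarily large pools with $d\le2$ and $\kappa\le2$ on which MMC, with margin parameter 1, labels every example before the margin is empty. The same holds for simple margin started from two given labeled examples.*

*Proof.* For MMC, take positive examples $1\ge x_1>\dots>x_n\ge1/2$ on the line. MMC first selects $x_1$. After $x_1,\dots,x_i$ are labeled, the SVM is $1/x_i$. All remaining examples are inside the margin, and MMC selects $x_{i+1}$.

For simple margin, take the positive examples $x(a_i)$ for $0\le i\le n$, where $x(t)=(1+t^2/2,\ t)$ and $a_i=(-1/2)^i$. Their norms are below 2, and $(1,0)$ is feasible. Start with $x(a_0)$ and $x(a_1)$ labeled.

Suppose that $x(a_0),\dots,x(a_{i+1})$ are labeled, and write $a=a_i$. The vector $w=(1,-a/4)/(1+a^2/4)$ lies in the cone of $x(a)$ and $x(-a/2)$, and
$$w^{\mathrm T}x(t)=1+\frac{(t-a)(t+a/2)}{2(1+a^2/4)}.$$
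By the KKT conditions, $w$ is the SVM. All remaining examples have values in $(0,1)$, and the smallest value occurs at $t=a/4=a_{i+2}$. So simple margin labels the examples in order. □

## 6 Conclusions

In this paper, we determined the worst-case number of labels needed to empty the margin of a hard-margin SVM without bias on a separable pool. For $d$ and $\kappa$ above absolute constants, it is $\Theta(d\,\Phi(d,\kappa))$. The factor $\Phi$ is thus the price of not knowing the support vectors in advance. Batches of size up to $d$ give a linear speedup. When $\kappa\ge d^{24}$, larger batches give only a logarithmic one.

These results concern the stopping rule and do not bound classification error. Two cases remain open: the optimal number of rounds when $b$ is much larger than $d$ and $\kappa<d^{24}$, and the full dependence on the pool size.
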